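# Departure cumulants of all orders in critically loaded queues: universal scaling and the number of oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue with a finite waiting space is a simple boundary-driven system, and its phase transition at critical load leaves a trace in the departure statistics. Bruderer computed the first three departure cumulants of the M/M/1/K queue and conjectured that the higher ones oscillate with the load. We show that the $k$th cumulant of the GI/G/1/K queue, divided by $K^{k-2}$, converges in the critical window to an explicit function determined by the interarrival and service variances. We assume finite $k$th moments, a positive total variance, and interarrival times that are lattice or have an absolutely continuous component. As $k\to\infty$, the number of sign changes of this function on any fixed bounded interval is of exact order $k$. The same count holds at fixed $K$, on every interval of loads, for the M/M/1/K queue and for birth–death queues whose arrival rates, or whose service rates, are pairwise distinct. For arbitrary birth–death rates it holds on the whole load axis.

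## 1. Introduction

Current fluctuations are among the most informative observables of a system out of equilibrium. For the totally asymmetric exclusion process (TASEP) on a ring, all cumulants of the current are known [1]. For the open TASEP, the higher cumulants are found to grow with the system size on the line between the low- and high-density phases [2]. A single-server queue with room for $K$ customers has a transition of the same kind. It is nearly empty at loads $\rho<1$ and nearly full at loads $\rho>1$, and its current is the flow of departing customers.

Nazarathy and Weiss [3] found that the variance-to-mean ratio of this flow in a large M/M/1/K queue drops to about $2/3$ at $\rho=1$. This BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs) has since been studied in other queues [4–6]. Much less is known beyond the variance. Lazarescu and Mallick [2] related the TASEP transition line to the M/M/1/K chain at $\rho=1$ and reported growth with exponent $k-2$ for the first few cumulants. Bruderer [7] obtained the first three cumulants of the M/M/1/K queue at every load and observed that they oscillate near $\rho=1$. He conjectured that higher cumulants, and other queues, behave alike. Oscillations of high-order cumulants are also expected from a general argument of Berry [8] and Flindt et al. [9]. That argument requires that the nearest complex singularities rotate as the parameter varies and that their contributions do not cancel.

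We prove three results. Theorem 1 gives the critical scaling limit of the $k$th cumulant of the GI/G/1/K queue for every $k\ge2$, assuming finite $k$th moments, a positive total variance and a mild condition on the interarrival law. It implies that each cumulant of order $k\ge3$ has a trough of depth of order $K^{k-2}$ within distance $O(1/K)$ of the critical load. Theorem 2 shows that for large $k$ the limit changes sign of order $k$ times in every part of this window. Theorem 3 gives the same count for birth–death queues of fixed size. It holds on every interval of loads for the M/M/1/K queue and for discouraged arrivals, and at light loads for arbitrary rates. Thus the conjectured oscillations occur at all sufficiently high orders, and their number grows linearly with the order.

## 2. Characterizing the departure statistics

Let $N(t)$ be the number of customers in the system and $Q(\tau)$ the number of departures in $(0,\tau]$. We write $C_k(\tau)$ for the $k$th cumulant of $Q(\tau)$ in the steady state and
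$$c_k=\lim_{\tau\to\infty}C_k(\tau)/\tau .$$
For a real function $f$, the number of sign changes $Z(f,\mathcal I)$ is the supremum of all $r$ such that $f$ takes strictly alternating signs at $r+1$ increasing points of $\mathcal I$. Intervals always have positive length.

### 2.1. Cumulants from regeneration cycles

Suppose that the queue evolves in independent, identically distributed cycles, a cycle having length $T>0$ and containing $n$ departures. The steady state is the time-stationary version of this regenerative process. The following lemma is in the spirit of Smith's theorem on renewal counts [10] and is proved in Appendix A.

**Lemma 1.** *Let $k\ge2$ and $E(T^k+n^k)<\infty$. Suppose that $T$ is lattice (concentrated on the multiples of a positive number) or has an absolutely continuous component. Then $c_1,\dots,c_k$ exist, and $\omega(\xi)=\sum_{j=1}^k c_j\xi^j/j!$ is determined by the formal identity*
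$$E\,e^{\xi n-\omega(\xi)T}=1 \pmod{\xi^{k+1}}. \tag{1}$$

### 2.2. Branch points and sign changes

Let $\mathcal I$ be an open interval. Let $P(w;s,a)$ be a monic polynomial in $w$ whose coefficients are holomorphic near $\{|s|\le R_1\}\times\mathcal I$. Assume that its roots are real and simple for real $(s,a)$. Expand the largest root as
$$w(s,a)=\sum_k w_k(a)s^k,$$
and let $R(a)$ be the radius of convergence.

A *dominant branch* is a pair of complex-valued analytic functions $s_*(a),w_*(a)$ on a subinterval with two properties. The point $s_*(a)$ is a singularity of $w(\cdot,a)$ with $|s_*(a)|=R(a)<R_1$, and $w_*(a)$ is a multiple root of $P(\cdot\,;s_*(a),a)$. In particular $s_*(a)$ is not real. The next lemma is a rigorous form of the mechanism of [8, 9]. It allows any number of competing singularities and does not require their location.

**Lemma 2.** *Suppose that $R(a)<R_1$ for some $a\in\mathcal I$, and that no two dominant branches on a common subinterval satisfy $s_2=cs_1$ with a constant $c\ne1$. Then there are $\gamma,\eta>0$ and a compact interval $\mathcal I'\subset\mathcal I$ such that, for all large $k$,*
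$$Z(w_k,\mathcal I')\ge\gamma k,\qquad \max_{\mathcal I'}|w_k|\ge\eta^k .$$

*Proof.* We shrink $\mathcal I$ finitely many times. The roots of $P$ are locally bounded, so Cauchy's estimates for $w_k(a)$ pass to limits in $a$. Hence $\min(R,R_1)$ is upper semicontinuous, and we may assume $R(a)<r<R_1$ on $\mathcal I$.

The discriminant of $P$ does not vanish at real points. We enlarge $r$ slightly, apply Weierstrass preparation and shrink $\mathcal I$. The zeros of the discriminant in $|s|<r$ are then finitely many analytic functions $s_j(a)$, distinct at each $a$. We may also assume that each difference $|s_i|-|s_j|$ vanishes identically or nowhere on $\mathcal I$.

Near the graph of $s_j$, the roots of $P$ form a finite covering ramified only along that graph. They therefore have convergent expansions
$$\sum_{l\ge0}b_{jl}(a)\,\bigl(1-s/s_j(a)\bigr)^{l/h},\qquad h=(\deg P)!, \tag{2}$$
with analytic coefficients.

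Now pass through the circles $|s|=|s_j(a)|$ in increasing order. Suppose that $w(\cdot,a)$ is holomorphic inside one of them for all $a\in\mathcal I$. Near each $s_j$ on that circle it is given by (2), with the same series for all $a$ by continuity. If all coefficients of non-integer powers vanish identically, $w$ extends to the next circle. Since $R(a)<r$, there is a first circle where this fails.

Let $\kappa$ be the smallest non-integer exponent occurring on that circle, and let $\mathcal J$ be the set of indices at which it occurs. Shrink $\mathcal I$ so that the corresponding coefficients have no zeros. The pairs $(s_j,b_{j0})$ with $j\in\mathcal J$ are then dominant branches, and they come in conjugate pairs.

The function $w$ extends boundedly to a slightly larger disc with radial slits. Singularity analysis [11, Theorem VI.5] gives
$$w_k(a)=k^{-1-\kappa}R(a)^{-k}\Bigl(\sum_{j\in\mathcal J}A_j(a)e^{-ik\theta_j(a)}+o(1)\Bigr), \tag{3}$$
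where $\theta_j=\arg s_j$ and $A_j=b_{j,\kappa h}/\Gamma(-\kappa)\ne0$. The error is uniform on compact subintervals, because the slit domains and the remainders in (2) are.

By hypothesis, no difference $\theta_i-\theta_j$ with $i\neq j$ in $\mathcal J$ is constant. Choose a compact interval $\mathcal I'$ on which the derivatives $\theta_j'$ are pairwise distinct. Comparing a branch with its conjugate shows that they are also nonzero there. At the point $a+x/k$, with $x$ in a fixed interval $[0,x_0]$, the bracket in (3) equals $\Theta(x)+o(1)$, where
$$\Theta(x)=\sum_{j\in\mathcal J}A_j(a)e^{-ik\theta_j(a)}e^{-i\theta_j'(a)x}.$$

This function is real and bounded by $\sum|A_j|$. On $[0,x_0]$ its mean is $O(1/x_0)$ and its mean square is $\sum|A_j|^2+O(1/x_0)$, uniformly in $a$ and $k$. For a large fixed $x_0$ it therefore takes values above $\delta$ and below $-\delta$, with $\delta>0$ independent of $a$ and $k$. So for large $k$, $w_k$ changes sign in every subinterval of $\mathcal I'$ of length $x_0/k$, and (3) also gives the lower bound on $\max|w_k|$. ∎

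## 3. Properties of GI/G/1/K queues

The interarrival times are $U_i/\rho$ and the service times are $V_i$. Here $(U_i)$ and $(V_i)$ are independent i.i.d. sequences of strictly positive variables with mean one and variances $\sigma_a^2$ and $\sigma_s^2$. Their laws do not depend on $K$. The capacity $K$ includes the customer in service, and a departure precedes a simultaneous arrival. We assume $\sigma^2=\sigma_a^2+\sigma_s^2>0$ and put
$$p=\sigma_a^2/\sigma^2,\qquad q=1-p,\qquad \rho=1+\sigma^2a/K. \tag{4}$$
The real number $a$ is the position in the critical window.

### 3.1. Scaling functions and reciprocal symmetry

Set $\alpha=a+ps$ and $\beta=qs-a$, so that $\alpha+\beta=s$, and consider the eigenvalue problem
$$\psi''=w\psi\ \text{ on }[0,1],\qquad \psi'(0)=\alpha\psi(0),\qquad \psi'(1)=-\beta\psi(1). \tag{5}$$
With $v=\sqrt w$, its eigenvalues are the zeros of the entire function
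$$\Phi(w)=(w+\alpha\beta)\frac{\sinh v}{v}+s\cosh v. \tag{6}$$
For real $(s,a)$ these zeros are real and simple, by Sturm–Liouville theory. At $s=0$ they are $a^2$ and $-\pi^2j^2$ for $j\ge1$. Let $w(s,a)$ be the zero that equals $a^2$ at $s=0$. It satisfies
$$w+\alpha\beta+s\varphi(w)=0,\qquad \varphi(w)=\sqrt w\coth\sqrt w=1+\frac w3-\frac{w^2}{45}+\frac{2w^3}{945}-\cdots. \tag{7}$$

For $k\ge2$ define
$$g_k(a)=\partial_s^k\bigl[w(s,a)+pqs^2\bigr]_{s=0}.$$
Since $-\alpha\beta=a^2+(p-q)as-pqs^2$, Lagrange inversion of (7) gives the finite sum
$$g_k(a)=k!\sum_{\substack{l\ge1,\ i,j\ge0\\ l+i+2j=k}}\frac{(-1)^l\,[(p-q)a]^i\,(-pq)^j}{l!\,i!\,j!}\,(\varphi^l)^{(l+i+j-1)}(a^2). \tag{8}$$
This is invariant under $(a,p,q)\to(-a,q,p)$, which extends the symmetry $\rho\to1/\rho$ noted in [7].

**Theorem 1.** *Let $k\ge2$, $E(U_1^k+V_1^k)<\infty$ and $\sigma^2>0$. Suppose that $U_1$ is lattice or has an absolutely continuous component. At the load (4), with $a$ in a compact set, $c_k$ exists for all large $K$, and uniformly in $a$*
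$$\lim_{K\to\infty}\frac{c_k}{K^{k-2}}=\frac{\sigma^2}{2}\,g_k(a). \tag{9}$$

At $\rho=1$, equations (8) and (9) give
$$c_2\to\frac{\sigma^2}{3},\qquad \frac{c_3}{K}\to\sigma^2\Bigl(pq-\frac4{15}\Bigr),\qquad \frac{c_4}{K^2}\to\sigma^2\Bigl(\frac{64}{315}-\frac{4pq}5\Bigr). \tag{10}$$
The first value is the one predicted in [4]; our concern is with $k\ge3$. For M/M/1/K the three limits are $2/3$, $-1/30$ and $2/315$, in agreement with [2]. Since $pq\le1/4$, the limit for $c_3$ is always negative and the limit for $c_4$ is always positive.

The tails of $g_k$ are also explicit. With $v=\delta-\beta$, equation (7) becomes
$$\delta=\frac{(\delta-s)(\delta-2\beta)}{\delta+\alpha-\beta}\,e^{2\beta-2\delta}.$$
For $|s|,|\delta|\le1$ and $a\to+\infty$, the right side is $(\delta-s)e^{2qs-2a-2\delta}(1+O(1/a))$. By Rouché's theorem there is a single root in $|\delta|<1$. It is analytic in $s$, vanishes at $s=0$, and equals $-se^{2qs-2a}+O(e^{-2a}/a)$. Hence $w=\beta^2-2as\,e^{2qs-2a}+O(e^{-2a})$, and for fixed $k\ge3$
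$$g_k(a)=-2k(2q)^{k-1}a\,e^{-2a}+O(e^{-2a}),\qquad a\to+\infty. \tag{11}$$

The other tail follows by symmetry. So for every $k\ge3$, the function $g_k$ tends to zero at both ends and is negative in at least one tail. By Theorem 1, $c_k$ has a negative trough of depth of order $K^{k-2}$ in the critical window. Together with (10), this also shows that $c_4$ changes sign there for large $K$.

### 3.2. Convergence of the cumulants

We now prove Theorem 1. The Brownian approximation of the queue is classical [12]. Empty–full–empty cycles were used for Brownian variances by Williams [13], and the case $a=q=0$ of (5) underlies the local-time large deviations of [14].

It suffices to work along a sequence $a_K\to a$. Start with an arrival to an empty system at time $0$. Let $T_1$ be the first time the system is full, and $T_2$ the first later departure that leaves it empty. Let $T\ge T_2$ be the next arrival. This defines a regeneration cycle with $n$ departures. Put $Y=n-T$. Appendix B proves that, for large $K$,

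- $n/K^2$ has exponential tails, uniformly in $K$;
- $|Y/K|^k$ and $(T/K^2)^k$ are uniformly integrable.

The length $T$ is one of the partial sums of the $U_i/\rho$, so it is lattice if $U_1$ is. Otherwise choose a set of positive probability on which the law of $U_1$ is absolutely continuous. On the event that $U_1$ lies in this set, every partial sum has an absolutely continuous law, and hence so does $T$. Thus Lemma 1 applies.

Substituting $\xi=s/K$ and $\omega=s/K+G_K(s)/K^2$ in (1) gives
$$E\exp\Bigl(s\frac YK-G_K(s)\frac T{K^2}\Bigr)=1\pmod{s^{k+1}},\qquad G_K^{(k)}(0)=\frac{c_k}{K^{k-2}}. \tag{12}$$
Solving order by order expresses $G_K^{(k)}(0)$ as a fixed polynomial in $1/E(T/K^2)$ and the mixed moments of $(Y/K,T/K^2)$ of total order at most $k$.

To find the limits of these moments, let $A(t)$, $L(t)$ and $I(t)$ be the number of arrivals, the number of losses and the idle time in $(0,t]$. Let $S$ be the renewal counting process of the $V_i$. Then $Q(t)=S(t-I(t))$ and
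$$N=X+I-L,\qquad X(t)=1+[A(t)-t]-[S(t-I(t))-(t-I(t))].$$
Here $I$ increases only when $N=0$, and $L$ only when $N=K$. So $(N,I,L)$ is the image of $X$ under the two-sided reflection map, which is continuous for uniform convergence on compact time intervals [15, Section 14.8].

Rescale time by $K^2$ and space by $K$. The map $t\mapsto t-I(t)$ is 1-Lipschitz, so the functional central limit theorem for renewal processes makes the rescaled $X$ tight with continuous limits. The rescaled $I$ is then tight, and $I(K^2t)/K^2\to0$. Consequently the rescaled $X(t)$ and $Q(t)-t$ converge jointly to
$$\hat X(t)=\sigma^2at+\sigma_aW_a(t)-\sigma_sW_s(t),\qquad \hat Y(t)=\sigma_sW_s(t)-\hat I(t).$$
Here $W_a$ and $W_s$ are independent standard Brownian motions, and $(\hat N,\hat I,\hat L)$ is the reflection of $\hat X$ in $[0,1]$.

Let $\hat T$ be the first time that $\hat N$ hits $0$ after hitting $1$. Since $\sigma>0$, the relevant regulator increases immediately after each of these two hitting times. Hence $T_1/K^2$ and $T_2/K^2$ converge to them, jointly with the processes. Appendix B also gives $(T-T_2)/K\to0$. Therefore $(Y/K,T/K^2)$ converges in law to $(\hat Y(\hat T),\hat T)$. By uniform integrability, the mixed moments up to order $k$ converge too.

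It remains to solve (12) for the limit. For small real $s$, let $\psi$ solve (5) with $w=w(s,a)$ and $\psi(0)=1$. Put $u(x)=e^{\beta x}\psi(x)$. Then
$$u''-2\beta u'=(w-\beta^2)u,\qquad u'(0)=su(0),\qquad u'(1)=0.$$
Since $d\langle\hat Y,\hat N\rangle=-\sigma^2q\,dt$, Itô's formula shows that $e^{s\hat Y(t)-G(s)t}u(\hat N(t))$ is a local martingale, where
$$G(s)=\frac{\sigma^2}2\,(w-\beta^2+qs^2)=\frac{\sigma^2}2\,(w+pqs^2+2aqs-a^2).$$

The time $\hat T$ is the limit in law of $n/K^2$, so it has an exponential tail. Moreover $\hat I(\hat T)\le\sup_{t\le\hat T}|\hat X(t)|$. Thus $\sup_{t\le\hat T}|\hat Y(t)|$ has a finite exponential moment, and optional stopping gives
$$E\,e^{s\hat Y(\hat T)-G(s)\hat T}=1$$
for small $s$. Comparison with (12) yields $G_K^{(k)}(0)\to G^{(k)}(0)=\sigma^2g_k(a)/2$. ∎

### 3.3. Oscillations in the critical window

**Theorem 2.** *For every $p\in[0,1]$ and every compact interval $\mathcal I\subset\mathbb R$ there are $\gamma,\gamma'>0$ and $k_0$ such that*
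$$\gamma k\le Z(g_k,\mathcal I)\le\gamma' k\qquad(k\ge k_0).$$
*Consequently, fix $k\ge k_0$ and assume the hypotheses of Theorem 1. For all large $K$, the cumulant $c_k$ changes sign at least $\gamma k$ times as $\rho$ runs through $1+\sigma^2\mathcal I/K$.*

*Proof.* We first check that $R(a)<\infty$. Since $\Phi(-\pi^2j^2)=(-1)^js$ and $w(0,a)=a^2$, the function $w(\cdot,a)$ omits all the values $-\pi^2j^2$ with $j\geq1$. It is not constant, because $\partial_sw(0,a)=(p-q)a-\varphi(a^2)<0$. By Picard's theorem it is not entire.

On the circles $|v|=\pi(j+\frac12)$ the function $\coth v$ is uniformly bounded. For $(s,a)$ in a bounded subset of $\mathbb C^2$ and $j$ large, $\Phi$ therefore has no zero on such a circle. Its zeros inside are the roots of a monic polynomial $P$ with holomorphic coefficients. This is the setting of Section 2.2, with $R_1$ as large as we wish.

The main step is an algebraic differential equation for the branch points. Let $s(a),w(a)$ be a dominant branch on an interval not containing $0$. Since $s\ne0$, the point $w$ is not a pole of $\varphi$. Thus (7) holds together with
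$$1+s\varphi'(w)=0. \tag{13}$$
We eliminate $\varphi$ using the identity $2w\varphi'=\varphi+w-\varphi^2$ and obtain
$$(w-\alpha^2)(w-\beta^2)=s(w-\alpha\beta). \tag{14}$$

Put $d=\alpha-\beta=2a+(p-q)s$. This is nonzero, since $s$ is not real and $a\neq0$. Differentiating (7) along the branch and using (13) gives
$$\frac{s'}{s}\,(p\beta^2+q\alpha^2-w)=d.$$
In particular $s'\ne0$. With $t=-s/s'$ we have $w=p\beta^2+q\alpha^2+td$, so
$$w-\alpha^2=d(t-ps),\qquad w-\beta^2=d(t+qs),\qquad w-\alpha\beta=d(t+a).$$
Equation (14) becomes
$$\mathcal E(a,s,t):=\bigl(2a+(p-q)s\bigr)(t-ps)(t+qs)-s(t+a)=0. \tag{15}$$

Suppose that $cs(a)$ is also a dominant branch, with $c\ne1$. It has the same $t$. So the resultant of $\mathcal E(a,s,t)$ and $\mathcal E(a,cs,t)$ with respect to $t$ vanishes at $(a,s(a))$.

This resultant is a nonzero polynomial in $(a,s)$. Indeed, for fixed $a\ne0$ and $s\to0$, the roots of the first quadratic satisfy $t^2/s\to1/2$, while those of the second satisfy $t^2/s\to c/2$. Hence $s$ is an algebraic function of $a$. So are $t$, $w$ and $\varphi(w)=-(w+\alpha\beta)/s$. The function $\varphi$ has infinitely many poles and is not algebraic, so $w$ must be constant. By (13), $s$ is then constant, which contradicts $s'\ne0$.

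Lemma 2 now gives the lower bound, because $g_k=k!\,w_k$ for $k\ge3$.

For the upper bound, choose $\varepsilon>0$ and a bounded, simply connected complex neighbourhood $\Omega$ of $\mathcal I$ such that $w$ is holomorphic and bounded for $|s|\le\varepsilon$ and $a\in\Omega$. Then $|w_k|\le C\varepsilon^{-k}$ on $\Omega$, while $|w_k|\ge\eta^k$ at some point of $\mathcal I$. Map $\Omega$ conformally onto the unit disc, sending that point to $0$. The image of $\mathcal I$ lies in a disc whose radius is below one and independent of the point. Jensen's formula bounds the number of zeros in $\mathcal I$ by $O(k)$.

Finally, (9) transfers finitely many strict signs of $g_k$ to $c_k$ for large $K$. ∎

## 4. Fixed waiting space, discouragement and multiple servers

Now fix $K\ge1$. Consider a birth–death queue with arrival rates $\rho\ell_j>0$ for $0\le j<K$ and service rates $\mu_j>0$ for $1\le j\le K$. Put $\ell_K=\mu_0=0$.

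As in [7], $c_k=\omega_0^{(k)}(0)$, where $\omega_0(\xi)$ is the largest eigenvalue of the generator with its departure entries multiplied by $z=e^\xi$. This matrix is similar to $-D+yJ$. Here $D=\mathrm{diag}(\rho\ell_j+\mu_j)$, $y=\sqrt\rho\,e^{\xi/2}$, and $J$ is symmetric tridiagonal with zero diagonal and $J_{j,j+1}=\sqrt{\ell_j\mu_{j+1}}$. Its characteristic polynomial $P_\xi(\omega)$ is a polynomial in $\omega$, $z$ and $\rho$. For real $\xi$ and $\rho>0$ the roots are real and simple.

**Theorem 3.** *As a function of $\rho$, the cumulant $c_k$ changes sign at most $(2k-1)K$ times on $(0,\infty)$. Let $\mathcal I\subset(0,\infty)$ be an interval, and assume one of the following.*

*(a) The rates $\mu_1,\dots,\mu_K$ are pairwise distinct, or the rates $\ell_0,\dots,\ell_{K-1}$ are pairwise distinct.*

*(b) The rates are arbitrary and $\mathcal I\subset(0,\rho_0)$, where $\rho_0>0$ depends only on the rates.*

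*(c) The queue is M/M/1/K.*

*Then there is $\gamma>0$ such that $Z(c_k,\mathcal I)\ge\gamma k$ for all large $k$.*

Case (a) includes the discouraged arrivals $\ell_j=e^{-\theta j/K}$, $\theta\neq0$, of [7]. Case (b) shows that the total number of sign changes is of exact order $k$ for every finite birth–death queue, including M/M/m/K.

### 4.1. General rates

For the upper bound write $P_\xi(\omega)=\sum p_{ij}\xi^i\omega^j$ and $\omega_0=\sum_{k\geq1}e_k\xi^k$. Each $p_{ij}$ has degree at most $K$ in $\rho$. Also $p_{00}=0$, and $p_{01}\ne0$ for $\rho>0$. Put $\tilde e_k=p_{01}^{2k-1}e_k$. The equation $P_\xi(\omega_0)=0$ gives
$$\tilde e_k=-\sum_{\substack{i+k_1+\dots+k_j=k\\ (i,j)\ne(0,1)}}p_{ij}\,p_{01}^{2i+j-2}\,\tilde e_{k_1}\cdots\tilde e_{k_j}.$$
By induction, $\tilde e_k$ is a polynomial of degree at most $(2k-1)K$. This proves the upper bound.

For the lower bound we apply Lemma 2 with $(s,a)=(\xi,\rho)$. Suppose that $\omega_0$ is entire in $\xi$ at some load. The eigenvalues of the Hermitian pencil $-D+yJ$ are holomorphic at $y=0$ by Rellich's theorem [16, Section II.6]. So $\omega_0$ is an entire function of $y$. It grows at most linearly and is therefore affine.

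The second-order perturbation formula at $y>0$ then shows that the positive eigenvector is an eigenvector of $J$, and hence of $D$. This forces $D$ to be scalar, so $\rho=\mu_K/\ell_0$. At every other load the radius of convergence is finite.

Now suppose that two dominant branches satisfy $\xi_2=c\xi_1$ with $c\ne1$. Necessarily $|c|=1$. The functions $z_i=e^{\xi_i}$ are zeros of the discriminant, so they are algebraic in $\rho$. On the compact Riemann surface of $(\rho,z_1,z_2)$ we have
$$dz_2/z_2=c\,dz_1/z_1 .$$
If $z_1$ is not constant, comparing residues at one of its zeros shows that $c$ is rational, so $c=-1$. It remains to exclude the two possibilities
$$z_1\ \text{is constant},\qquad\text{or}\qquad \xi_2=-\xi_1. \tag{16}$$

*Case (a).* If the $\mu_j$ are distinct, $-D+yJ$ has simple spectrum when $|\rho|$ and $|y|$ are small. Since $z=y^2/\rho$, every zero $z$ of the discriminant tends to infinity as $\rho\to0$. If the $\ell_j$ are distinct, divide the matrix by $\rho$. Its spectrum is then simple when $1/|\rho|$ and $|y/\rho|$ are small, so every zero tends to infinity as $\rho\to\infty$. In either case, analytic continuation rules out both a constant $z_1$ and the identity $z_1z_2=1$.

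*Case (b).* At $\rho=y=0$ the largest eigenvalue is simple. For small $\rho$ it is therefore holomorphic in a fixed disc $|y|<y_0$, and every dominant branch satisfies $|z|\ge y_0^2/\rho$. Only finitely many constants $z$ annihilate the discriminant for all $\rho$. Choose $\rho_0$ small enough that $y_0^2/\rho_0$ exceeds $1$ and all their moduli. Then $z_1$ is not constant and both $\xi_i$ have positive real part, which excludes (16).

### 4.2. The M/M/1/K queue

Let $\ell_j=\mu_{j+1}=1$ for $0\le j<K$, and put
$$r=e^{\xi/2},\qquad b=\rho^{1/2}+\rho^{-1/2},\qquad \omega=\sqrt\rho\,(rx-b).$$
Define Chebyshev polynomials by $\chi_0=1$, $\chi_1=x$ and $\chi_{j+1}=x\chi_j-\chi_{j-1}$. Expanding the determinant in its first and last diagonal entries shows that $P_\xi$ is a nonzero multiple of
$$r\chi_{K+1}-b\chi_K+r^{-1}\chi_{K-1}.$$
A root with $\chi_K=0$ forces $z=1$, where all roots are simple. With $f=\chi_{K-1}/\chi_K$, all other roots satisfy
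$$b=B(x,\xi):=r\,[x-f(x)]+r^{-1}f(x). \tag{17}$$

*Case (c).* Along a dominant branch we have $B_x=0$, and hence $b'=B_\xi\,\xi'$. Since $b'\ne0$ for $\rho\ne1$, the function $z$ is not constant.

Suppose that $\xi_2=-\xi_1$. The two branches then have equal values of $B$ and opposite values of $B_\xi$. We also have
$$B+2B_\xi=2r(x-f),\qquad B-2B_\xi=2f/r,\qquad r_2=1/r_1 .$$
It follows that $x_1-f(x_1)=f(x_2)$ and $x_2-f(x_2)=f(x_1)$. Hence $x_1=x_2$ and $x_1=2f(x_1)$. This equation has finitely many solutions, so $x_1$ is constant. The condition $B_x=0$ reads $z(1-f')+f'=0$, and it now makes $z_1$ constant. This contradiction excludes (16) and completes the proof of Theorem 3. ∎

Equation (17) also gives all cumulants explicitly. It reads $x=b/r+(1-e^{-\xi})f(x)$, and Lagrange inversion yields, for small $\xi$,
$$\omega_0(\xi)=\sqrt\rho\;e^{\xi/2}\sum_{l\ge1}\frac{(1-e^{-\xi})^l}{l!}\,(f^l)^{(l-1)}\bigl(be^{-\xi/2}\bigr). \tag{18}$$
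Only the terms $l\le k$ contribute to $c_k$. For example, $c_1=\sqrt\rho\,f(b)$, and at $\rho=1$
$$c_2=-2f'(2)\,[1-f(2)]=\frac{K(2K+1)}{3(K+1)^2},$$
as in [3, 7]. At $\rho=1$ a parametric form of $\omega_0$ also follows from [1], as pointed out in [2].

## 5. Conclusions

Under the hypotheses of Theorem 1, the BRAVO dip is the first member of an infinite family. The $k$th departure cumulant varies on the scale $K^{k-2}$ across the critical window, and its shape depends on the arrival and service laws only through their variances. Every order $k\ge3$ has a negative trough. At high orders the limiting shape changes sign throughout the window, a number of times proportional to the order on each bounded interval.

The constants and threshold orders in Theorems 2 and 3 are not explicit, so these theorems do not count the sign changes at a given small order. That count can be computed from (8) or (18). For M/M/m/K queues with $1<m<K$, we have located the oscillations only at light loads.

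## Appendix A. Proof of Lemma 1

Let $H$ be the renewal measure of $T$. We use the following standard result [17, 18]. Suppose that $ET^2<\infty$. If $T$ has an absolutely continuous component, $H$ differs from a multiple of Lebesgue measure on $[0,\infty)$ by a finite signed measure. If $T$ is lattice, the same holds with counting measure on the nonnegative multiples of its span. In both cases the total variation norm satisfies
$$\|H*\delta_t-H\|\le C(1+t)\quad\text{for $t$ in the support of }T. \tag{A.1}$$

Equation (1) has a unique solution $\omega$ with $\omega(0)=0$, since $ET>0$. Start a cycle at time $0$. Then $Q(\tau)$ is bounded by the number of departures in the cycles begun by time $\tau$, which has a finite $k$th moment. Define, modulo $\xi^{k+1}$,
$$M(\tau)=Ee^{\xi Q(\tau)-\omega\tau},\quad h(\tau)=E[e^{\xi Q(\tau)-\omega\tau};T>\tau],\quad F(dt)=E[e^{\xi n-\omega T};T\in dt].$$
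A subscript $j$ denotes the coefficient of $\xi^j$. The renewal equation $M=h+F*M$ gives $M_0=1$ and
$$M_j=H*h_j+\sum_{i=1}^j(H*F_i)*M_{j-i}.$$

By (1), $F_i$ has total mass zero for $1\le i\le k$. For $i<k$ its variation has a finite first moment, so $H*F_i$ is a finite measure by (A.1). Moreover
$$|h_j(\tau)|\le C\,E[(1+n+T)^j;T>\tau].$$
This bound decreases to zero and is integrable for $j<k$. Since $H$ has bounded mass on unit intervals, induction shows that $M_j$ is bounded for $j<k$. For $j=k$, the two remaining terms are the convolutions of $H$ with $h_k$ and with $t\mapsto F_k[0,t]$. Both functions are bounded and tend to zero, so $M_k(\tau)=o(\tau)$.

In the steady state, let $T_0$ be the first regeneration time and $\tau_0=\tau\wedge T_0$. Then
$$M^{\rm s}(\tau):=E_{\rm s}e^{\xi Q(\tau)-\omega\tau}=E_{\rm s}\bigl[e^{\xi Q(\tau_0)-\omega\tau_0}M(\tau-\tau_0)\bigr].$$
The origin is uniformly placed in a length-biased cycle. Each increment of $Q(t)+t$ in the cycle is counted for a set of origins of length at most $\tau\wedge T$. Hence, for $1\le j\le k$,
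$$E_{\rm s}\bigl(Q(\tau_0)+\tau_0\bigr)^j\le E\bigl[(n+T)^j(\tau\wedge T)\bigr]/ET.$$
This is bounded for $j<k$. For $j=k$ it is $o(\tau)$ by dominated convergence. The coefficients of $M^{\rm s}$, and hence those of $\log M^{\rm s}$, satisfy the same estimates. The $j$th coefficient of $\log M^{\rm s}$ is $[C_j(\tau)-\omega^{(j)}(0)\tau]/j!$, which proves the lemma. ∎

## Appendix B. Moments of a cycle

We use the notation of Section 3.2. Let $\nu_1$ and $\nu$ be the numbers of interarrival times up to $T_1$ and $T$. No customer is lost up to $T_1$, so $\nu_1\le n$. Constants do not depend on $K$, which is taken large.

*Exponential tails.* Condition on the history at an arrival before $T_1$, including the duration of the service in progress. Suppose that the system does not fill during the next $K^2$ arrivals. Then the sum of the next $K^2-K$ fresh service times is at most the sum of those $K^2$ interarrival times. The difference of the two sums has mean $O(K)$ and variance $(\sigma^2+o(1))K^2$. By the central limit theorem, this event has probability at most $1-\delta$ for some $\delta>0$.

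Similarly, condition on the history at a departure between $T_1$ and $T_2$, including the interarrival time in progress. Suppose that none of the next $K^2$ departures empties the system. Then the next $K^2-K$ fresh interarrival times sum to at most those $K^2$ service times. This again has probability at most $1-\delta$. Iterating both bounds gives
$$P(n>xK^2)\le Ce^{-x/C}. \tag{B.1}$$

*Stopped sums.* The cycle consists of its $n$ services, the idle time before $T_1$, and the final idle period. Using Lindley's recursion for the idle time, we have
$$Y=-\sum_{i\le n}(V_i-1)-I(T_1)-(T-T_2),\qquad I(T_1)=\max_{0\le j\le\nu_1}\sum_{i\le j}(U_i/\rho-V_i). \tag{B.2}$$
The indices $\nu_1$ and $\nu$ are stopping times for $(U_i)$ when all the $V_i$ are known in advance. Likewise $n$ is a stopping time for $(V_i)$ when all the $U_i$ are known.

For centred i.i.d. variables $\zeta_i$, a stopping time $\varsigma$ and $r\ge2$, the Burkholder–Rosenthal inequality [19, Theorem 21.1] gives
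$$E\max_{j\le\varsigma}\Bigl|\sum_{i\le j}\zeta_i\Bigr|^r\le C_r\,E|\zeta_1|^r\,E\varsigma^{r/2}.$$
Split $V_i-1$ into a bounded centred part and a centred part of $L^k$ norm at most $\varepsilon$. Apply the inequality with $r=2k$ to the first part and with $r=k$ to the second, using (B.1). After division by $K$, the first maximum is bounded in $L^{2k}$ and the second has $L^k$ norm at most $C\varepsilon$. Hence the $k$th power of
$$K^{-1}\max_{j\le n}\Bigl|\sum_{i\le j}(V_i-1)\Bigr|$$
is uniformly integrable. The same holds for the sums of $U_i-1$ up to $\nu_1$. The drift $|\rho^{-1}-1|\nu_1/K$ is at most $Cn/K^2$. This controls the first two terms of $Y$ in (B.2) and gives $ET_2=O(K^2)$.

*The final idle period.* We have $\sum_{i<\nu}U_i\le\rho T_2$. Wald's identity for nonnegative summands gives
$$E(U_1\wedge1)\,E\nu\le1+\rho\,ET_2=O(K^2).$$
Also $T-T_2\le U_\nu/\rho$, and for every $\varepsilon>0$
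$$EU_\nu^k\le(\varepsilon K)^k+E\nu\;E[U_1^k;U_1>\varepsilon K]=(\varepsilon K)^k+o(K^2).$$
Since $k\ge2$, it follows that $(T-T_2)/K\to0$ in $L^k$. Thus $|Y/K|^k$ is uniformly integrable. By $T=n-Y$ and (B.1), so is $(T/K^2)^k$. ∎
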